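# Where does a watermark end? Segmenting watermarked texts when hashed keys repeat

Claude

*Autonomous unpublished manuscript*

## Abstract

Watermarks for large language models commonly obtain the key for each token by hashing the preceding $m$ tokens, so keys repeat whenever phrases do. The theory of watermark segmentation assumes a new key at every position, and locates both endpoints of a watermarked passage with bounded error. We ask whether the two endpoints remain equally easy once keys repeat, and show that they do not. The start can be located with bounded error as soon as the number of distinct contexts grows logarithmically. The end requires linear growth. For every watermark with $q$-valued pivots, its error is at least of order $1/(\tau\log q)$, where $\tau$ is the type–token ratio of the passage, and this order can be attained. We give an $O(n\log n)$ algorithm with finite-sample guarantees for any number of passages in a text of $n$ tokens. For a stationary ergodic source of entropy rate $H$ and a passage of length $\ell$, bounded error at the end has the sharp threshold $m=(\log\ell)/H$, whereas a window of order $\log\log n$ suffices for the start. For a Zipf source with Heaps exponent $\beta$, the optimal errors have orders $1$ and $\ell^{1-\beta}$.

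## 1 Introduction

Many documents now combine human writing with passages from a large language model (LLM). Watermarking lets the holder of a secret recognize such passages (Aaronson, 2023; Kirchenbauer et al., 2023; Dathathri et al., 2024). The generator couples each token with a pseudo-random key. The verifier recomputes the key and forms a *pivot statistic*, whose law is known for human tokens (Li et al., 2025). To attribute a particular sentence, however, the verifier must also find where the watermark begins and ends.

Algorithms for this task were proposed by Li, Li and Zhang (2024), Zhao et al. (2025) and Pan et al. (2025). The work closest to ours is that of Bonnerjee, Roy and Karmakar (2025). They treat a watermarked patch as an epidemic change in the mean of the pivots and adapt an estimator of Kley et al. (2024). Their algorithm WISER locates both endpoints of boundedly many well-separated patches with bounded error. Their theorems assume independent keys at different positions, as do the token-level results of Blanchet et al. (2026). For keys hashed from a window of $m$ tokens, Appendix B of Bonnerjee et al. suggests that it is enough to extend each estimate by $m$ tokens to the left.

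A hash, however, returns the same key whenever a window recurs. The usual remedies are to discard repeats during detection (Fernandez et al., 2023) and to *mask* them during generation, that is, to watermark only the first occurrence of each context (Hu et al., 2024; Dathathri et al., 2024). Cai et al. (2025) derive optimal tests under such collisions, and Sander et al. (2026) combine deduplication with a search for watermarked regions. We know of no earlier analysis of how collisions affect the accuracy of the boundaries.

In this paper, we show that collisions affect the two boundaries very differently. Our contributions are as follows.

Firstly, in §3.1 we construct an estimator whose error at the start stays bounded under logarithmic growth of the number of distinct contexts. Its error at the end is governed by the spacing of contexts not seen before. For masked watermarks, §3.2 shows that both features are unavoidable.

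Secondly, in §3.3 we prove that a different watermark cannot repair the end. The lower bound covers every language model and every decoder with finite-valued pivots, whether or not it masks or distorts the text. A matching construction shows that its order is correct.

Thirdly, in §4 we treat an unknown and unbounded number of patches. The difficulty here is that keys inspected while searching for one patch recur in later ones.

Finally, in §5 we derive the window threshold and the Zipf rates stated in the abstract.

The restarted tests that we use descend from Page (1954). The proof of Theorem 3.3 borrows the telescoping of key entropy from authentication theory (Rosenbaum, 1993; Maurer, 2000). The imitating writer in that proof is an idealized form of watermark stealing (Jovanović et al., 2024).

### 1.1 Notations

Intervals consist of integers, $[n]=\{1,\dots,n\}$, and logarithms are natural. We write $\mathsf H$, $\mathsf I$ and $\mathrm{KL}$ for entropy, mutual information and Kullback–Leibler divergence. The dictionary $\mathcal W$ is finite or countable. The *context* of position $t$ is $c_t=(\omega_{t-m},\dots,\omega_{t-1})$. For a set $J$ of positions, let
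$$C(J)=\{c_t:t\in J\},\qquad D(J)=|C(J)|.$$
For intervals we abbreviate these to $C[s,t)$, $D[s,t)$ and so on.

## 2 Watermark segmentation with hashed keys

A text $\omega_{1:n}$, $n\ge2$, contains $K\ge0$ deterministic patches $I_k=[L_k,R_k]$, with $R_k+1<L_{k+1}$. The next-token distribution (NTP) $P_t$ is an arbitrary function of $\omega_{<t}$. We model the hash as a random function.

**Assumption 2.1 (Hashed keys).** The prompt $\omega_{\le0}$, the i.i.d. keys $(\zeta_c)_{c\in\mathcal W^m}$ and the i.i.d. uniform variables $(V_t)$ are mutually independent. At a *free* position, $\omega_t$ is sampled from $P_t$ using $V_t$. At a *keyed* position, $\omega_t=S(P_t,\zeta_{c_t},V_t)$ for a decoder $S$. Moreover:

1. Positions outside the patches are free.
2. A patch position whose context has not occurred at an earlier patch position is keyed, and its NTP belongs to a class $\mathcal P$.
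3. Every other patch position is free or keyed according to some function of $\omega_{<t}$.

The watermark is *masked* if the positions in item 3 are always free. The decoder is *unbiased* if $S(P,\zeta,V)\sim P$ for every $P$. A masked watermark uses no key twice, so with an unbiased decoder it preserves the law of the whole text.

### 2.1 Scores and elevated alternatives

Let $X(w,\zeta)=h(Y(w,\zeta))\in[0,1]$ be a score of a pivot $Y$, so that $\mathbb EX(w,\zeta)=\mu_0$ for every token $w$. Write $W=S(P,\zeta,V)$.

**Assumption 2.2.** There is a known $d>0$ such that, for every $P\in\mathcal P$:

(a) $\mathbb E X(W,\zeta)\ge\mu_0+d$;

(b) $\mathbb E[X(W,\zeta)\mid W]\ge\mu_0+d$ almost surely.

Part (a) is the elevated alternatives hypothesis of Bonnerjee et al. We use the stronger part (b) only where stated. Put
$$Z=2d\,(X-\mu_0-d/2),\qquad Z_t=Z(\omega_t,\zeta_{c_t}),\qquad \kappa=d^2/2 .$$
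Hoeffding's lemma gives
$$\mathbb E e^{Z(w,\zeta)}\le e^{-\kappa},\qquad \mathbb E e^{-Z(W,\zeta)}\le e^{-\kappa}.\tag{2.1}$$
Under (b), the second inequality also holds conditionally on $W$.

#### 2.1.1 Examples

Let $\mathcal P=\mathcal P_\Delta=\{P:\max_wP_w\le1-\Delta\}$. Each of the following schemes satisfies (b).

**Example (Gumbel).** The key $(U_w)$ has i.i.d. uniform coordinates, $W$ maximizes $U_w^{1/P_w}$, and $X(w,\zeta)=U_w$. The decoder is unbiased. Given $W=w$, the score has distribution function $y^{1/P_w}$ and mean $1/(1+P_w)$. Thus $\mu_0=1/2$ and $d=\Delta/4$.

**Example (One-layer tournament).** The key $(g_w)$ consists of fair bits, and $X(w,\zeta)=g_w$. Draw two tokens from $P$ and keep the one with the larger bit, preferring the first in a tie. Then
$$\mathbb P(W=w\mid g)=P_w\Big(1+g_w-\sum_vP_vg_v\Big).\tag{2.2}$$
The decoder is unbiased, and $\mathbb E[g_w\mid W=w]=1/2+(1-P_w)/4$. Again $d=\Delta/4$.

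**Example (Red–green).** The bits $g_w$ are Bernoulli$(\gamma)$, the score is $g_w$, and $W$ is drawn with weights $P_we^{\delta g_w}$. Changing $g_w$ from $0$ to $1$ multiplies the probability of $W=w$ by at least $\psi=e^\delta/((1-\Delta)e^\delta+\Delta)>1$. Bayes' formula gives $d=\gamma\psi/(\gamma\psi+1-\gamma)-\gamma$.

### 2.2 The two ends of an epidemic

The text before the first patch is independent of all keys. A verifier may therefore begin deduplication afresh at any candidate start, and even very common contexts supply evidence there. Near the end of the patch, the keys of common contexts have already been used. A masked watermark no longer consults them. An unmasked watermark does, but has by then revealed their effect to whoever writes next. The next section quantifies this asymmetry.

## 3 A single watermarked patch

### 3.1 The estimator

Let $B$ be a set of *retired* contexts. The *$B$-list from $s$* is the increasing sequence of positions $t\in[s,n]$ with $c_t\notin B\cup C[s,t)$. Fix $\alpha\in(0,1)$ and set
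$$a_k=\log\frac{10k^2}{\alpha},\qquad M=\Big\lceil\frac{2a_n+\log n}{\kappa}\Big\rceil,\qquad r_k=\Big\lceil\frac{2a_k}{\kappa}\Big\rceil .$$
A *round* takes a set $B$, a position $p$ and a threshold $a$, and has three stages.

- **Start stage.** Let $t_1(s)<t_2(s)<\cdots$ be the $B$-list from $s$. Say that $s$ *passes* if $t_M(s)$ exists and
$$\sum_{i\le j}Z_{t_i(s)}>-a\quad\text{for all }j\le M.$$
Let $\hat L$ be the first $s\ge p$ that passes. If none does, stop.

- **Retirement stage.** Put $u_0=t_M(\hat L)$ and $\hat\lambda=\min\{s\ge p:|C[s,\hat L)\setminus B|<M\}$. Add $C[\hat\lambda,u_0]$ to $B$.

- **End stage.** Let $u_1<u_2<\cdots$ be the $B$-list from $u_0+1$, and let $T_i=\sum_{j=1}^iZ_{u_j}$. Let $\hat\imath$ be the least $i\ge0$ such that $T_{i+j}-T_i<a$ for every $j\in[M]$ for which $u_{i+j}$ exists. Put $\hat R=u_{\hat\imath}$.

For a single patch $I=[L,R]$, run one round with $B=\varnothing$, $p=1$ and $a=a_1$. The error at the start is governed by
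$$\varrho=\min\Big\{x\ge0:\sum_{x<j<L}e^{-\kappa D[L-j,L)}\le2e^{-2a}\Big\}.\tag{3.1}$$
For the end, put $L^-=\min\{s\ge1:D[s,L)<2M\}$, and call $t\in I$ *novel* if $c_t\notin C[L^-,t)$. The novel positions are thus the first occurrences of contexts in the patch, apart from fewer than $2M$ contexts seen just before it.

**Theorem 3.1.** *Grant Assumptions 2.1 and 2.2(a), with $K=1$. Outside an event of probability at most $\alpha$, the condition $D(I)\ge M$ implies the following.*

1. *$0\le L-\hat L\le\varrho$.*
2. *$L\le\hat R\le R$, and $(\hat R,R]$ contains fewer than $M$ novel positions.*
3. *If the watermark is masked and Assumption 2.2(b) holds, then $(\hat R,R]$ contains fewer than $r_1$ novel positions.*

**Remark 3.1.** The theorem needs no stationarity or mixing. The human may copy phrases from the patch after it ends, and the NTP at a repeated context may be degenerate. If $D[L-j,L)\ge(2/\kappa)\log j$ for all $j_0<j<L$, then $\varrho\le\max(j_0,e^{2a_1})$. Logarithmic growth therefore gives a start error that is independent of $n$.

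### 3.2 Lower bounds under masking

In the next theorem, the estimator may use the text, the prompt, all keys and the maps $\omega_{<t}\mapsto P_t$. These maps stay fixed as the unknown endpoint varies, so the human writes like the model with its watermark switched off.

**Theorem 3.2.** *Consider a masked watermark with an unbiased decoder, an integer $\eta\ge0$ and any estimator. In each part, one endpoint is uniform on an interval $J$ of admissible values, and the other endpoints are known.*

1. *If $K=1$ and $R$ is uniform on $J=[L,L+\ell)$, then*
$$\mathbb P(|\hat R-R|\le\eta)\le(2\eta+1)\,\frac{\mathbb ED(J)}{\ell}.$$
2. *If $K=1$, $L$ is uniform on $J$ with $|J|>2\eta+1$, and every NTP has entropy at most $\bar H$, then*
$$\mathbb P(|\hat L-L|\le\eta)\le\frac{\bar H\,\mathbb ED(J)+\log2}{\log\big(|J|/(2\eta+1)\big)}.$$
3. *If $K=2$ and $L_2$ is uniform on $J$, then*
$$\mathbb P(|\hat L_2-L_2|\le\eta)\le(2\eta+1)\,\frac{1+\mathbb E\,\#\{t\in J:c_t\notin C(I_1)\}}{|J|}.$$

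Bounded error thus requires logarithmic growth of $D$ at the start and linear growth at the end. By part 3, a later patch that shares the mask loses the advantage at its start.

### 3.3 A lower bound for every watermark

One might hope to recover the end by leaving repeats unmasked, or by using the keys in a more elaborate way. To cover all such attempts, we now drop Assumptions 2.1 and 2.2.

A *scheme* is any joint law of a token stream $(\omega_t)$ and a countable secret table $(\xi_e)$ whose entries take at most $q\ge2$ values. Public coins are included in $\omega_{\le0}$. The verifier observes the text and the entries $\xi_{e_1},\xi_{e_2},\dots$ at its positions, where $e_t$ is a function of $\omega_{\le t}$. In the main case, $e_t=(c_t,\omega_t)$ and $\xi_{e_t}$ is the pivot. Then $q=2$ for red–green, and $q=2^\nu$ for Gumbel pivots stored with $\nu$ bits. Put $E_t=\{e_1,\dots,e_t\}$ and define the *type–token ratio* of the stream by
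$$\tau=\mathbb E|E_\ell|/\ell.$$

An *imitating writer* keeps $\omega_{1:R}$ and samples the rest of the document from the conditional law of the stream given the tokens so far. This writer never sees the table. If the scheme preserves the law of the text, the writer simply samples from the unwatermarked model.

**Theorem 3.3.** *For every scheme and all integers $\ell,b$ with $1\le b\le\ell/4$, there is a document length $n\in(\ell/2,\ell]$ with the following property. Let $R$ be uniform on $(n-b,n]$, and let an imitating writer complete the document. Then every estimator satisfies, for every integer $\eta\ge0$,*
$$\mathbb P(|\hat R-R|\le\eta)\le\frac{2(2\eta+1)}{b}+4b\tau(1+2\log q).$$

Suppose that $(2\eta+1)\tau\log q\to0$. The choice $b\asymp\sqrt{(2\eta+1)/(\tau\log q)}$ is then admissible, because $\tau\ge1/\ell$, and the success probability tends to zero. The error is therefore at least of order $1/(\tau\log q)$. The next result shows that this order, including the factor $\log q$, is attained when the prefixes of the patch have type–token ratios of order at least $\tau$.

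**Proposition 3.4.** *Let $q=2^\nu$, $\tau_0\in(0,1]$, $b=\lceil1/(\nu\tau_0)\rceil$ and $\kappa=\Delta^2/32$. There are a watermark with $e_t=(c_t,\omega_t)$, preserving the law of every language model, and an estimator with the following property. Suppose that the NTPs in the patch $[1,R]$ lie in $\mathcal P_\Delta$, and that the rest is written without access to the table. Then, for every integer $r\ge1$,*
$$\mathbb P\big(|\hat R-R|\ge rb\ \text{ and }\ |E_t|\ge\tau_0t\text{ for all }t\le R\big)\le\frac{2e^{-\kappa r}}{1-e^{-\kappa}}.$$

The construction collects the bits of new table entries and spends them at a constant rate. Its purpose is to establish sharpness, and it is not robust to edits.

## 4 FIRST: segmenting several watermarked patches

We return to the setting of §2. The algorithm FIRST (**F**irst-occurrence **I**ndexed **R**e**S**tarted **T**ests) begins with $B=\varnothing$ and $p=1$. Its $k$-th round uses the threshold $a_k$, reports $[\hat L_k,\hat R_k]$, and ends with one further stage.

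- **Restart stage.** If $u_{\hat\imath+M}$ does not exist, stop. Otherwise add $C[u_0,u_{\hat\imath+M}]$ to $B$, set $p=u_{\hat\imath+M}+1$, and begin the next round.

The choice of what to retire matters. Retiring every context inspected so far would keep the remaining keys independent, but a long human prefix could then exhaust the contexts of a short patch. FIRST retires only the contexts of each patch and of a small margin around it. Other keys are reused, although earlier failed tests depended on them. The proof shows that this dependence does not compound from round to round.

Let $B_k$ be the retired set at the beginning of round $k$, and put $D_k(J)=|C(J)\setminus B_k|$. Define $\varrho_k$ and $L_k^-$ as in §3.1, using $L_k$, $D_k$ and $a_k$. A position $t\in I_k$ is novel if $c_t\notin B_k\cup C[L_k^-,t)$. Call patch $k$ *resolvable* if
$$D_k(I_k)\ge M\quad\text{and, when }k<K,\quad D_k[L_k,L_{k+1})-D_k(I_k)\ge3M.\tag{4.1}$$

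**Theorem 4.1.** *Grant Assumptions 2.1 and 2.2(a), with any $K\ge0$. Outside an event of probability at most $\alpha$, the following hold for every $k$ such that patches $1,\dots,k$ are resolvable.*

1. *$0\le L_k-\hat L_k\le\varrho_k$.*
2. *$L_k\le\hat R_k\le R_k$, and $(\hat R_k,R_k]$ contains fewer than $M$ novel positions.*
3. *Under masking and Assumption 2.2(b), it contains fewer than $r_k$ novel positions.*
4. *$B_k$ consists of $C(I_1\cup\dots\cup I_{k-1})$ and at most $3(k-1)M$ other contexts.*

*Outside the same event, FIRST reports exactly $K$ patches if all are resolvable. Given the scores and integer labels for the contexts, it runs in time $O(nM)$.*

**Remark 4.1.** By part 4, condition (4.1) can be replaced by a condition on the text alone. It suffices that each $I_k$ contain $3kM$ contexts absent from earlier patches, and that for $k<K$ the following gap contain $3kM$ contexts absent from $I_1,\dots,I_k$.

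## 5 Two models of text

In this section, both the human and the LLM follow a given source, and the watermark is masked Gumbel unless stated otherwise. We let $n\to\infty$, with $n^\upsilon\le\ell\le n$ for a fixed $\upsilon>0$.

### 5.1 Effect of the hash window

Call an endpoint *sharply localizable* if, for every $\alpha>0$, some estimator is within a constant distance of it with probability at least $1-\alpha-o(1)$. This is required uniformly over documents of at most $n$ tokens with one patch of length between $\ell/4$ and $\ell$.

**Corollary 5.1.** *Consider a stationary ergodic source on a finite dictionary, with entropy rate $H$, whose NTPs given the infinite past lie in $\mathcal P_\Delta$. Let $m=m_n$ and fix $\epsilon\in(0,1)$.*

1. *The start is sharply localizable if $(1-\Delta)^m\log n\to0$. It is not if $|\mathcal W|^m/\log n\to0$.*
2. *The end is sharply localizable if $mH\ge(1+\epsilon)\log\ell$. It is not if $mH\le(1-\epsilon)\log\ell$.*

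*The negative statement in part 2 also holds for every scheme of §3.3 that preserves the law of the text and has $e_t=(c_t,\omega_t)$ and bounded $q$.*

The window needed for the end is thus exponentially longer than the window needed for the start.

### 5.2 Effect of Heaps' law

Let $m=1$, and let $\omega_0,\omega_1,\dots$ be i.i.d. on $\mathbb N$ with Zipf probabilities $\pi_w\propto w^{-1/\beta}$, where $0<\beta<1$. The expected number of distinct contexts among $j$ positions obeys Heaps' law:
$$\sum_w\big(1-(1-\pi_w)^j\big)\asymp\sum_w\min(1,j\pi_w)\asymp j^\beta.\tag{5.1}$$

**Corollary 5.2.** *For this source, the following hold.*

1. *For one patch of length $\ell$, there is a constant $A=A(\alpha,\beta)$ such that, with probability at least $1-2\alpha-o(1)$,*
$$0\le L-\hat L\le A,\qquad 0\le R-\hat R\le A\ell^{1-\beta}.$$
2. *If $R$ is uniform on $[L,L+\ell)$ and $\eta=o(\ell^{1-\beta})$, then every estimator has $\mathbb P(|\hat R-R|\le\eta)\to0$. The same holds for a start $L_2$ that is uniform on $\ell$ positions following a first patch of length $\ell$.*
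3. *If $\ell=\lfloor n/3\rfloor$, then for any fixed bias $\rho\tilde d>0$ the single-patch estimator of Bonnerjee et al.,*
$$\hat I\in\arg\max_{J\text{ an interval}}\sum_{t\in J}\big(X(\omega_t,\zeta_{c_t})-\mu_0-\rho\tilde d\big),$$
*satisfies $|\hat I\cap I|/|\hat I\cup I|\le1/3+o_{\mathbb P}(1)$.*

In particular, a longer passage has a less accurately determined end.

## 6 Conclusion

With hashed keys, the accuracy at the start of a watermarked passage is set by the local variety of contexts, while the accuracy at the end is set by the rate at which new ones still appear. The difference is negligible when few contexts repeat. It matters for short windows and for long or repetitive passages. We have not measured it on real text.

Our probabilities average over the key; Dao et al. (2026) study validity for a fixed key. Our upper bounds concern documents written from left to right, and do not cover later edits or the removal of the beginning of a response. We also leave open whether the logarithmic count $M$ in Theorem 3.1(2) can be made constant for the standard unmasked watermarks.

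# Appendix

## A Proofs of the theoretical results

### A.1 Proof of Theorems 3.1 and 4.1

Theorem 3.1 is the case $K=1$ of Theorem 4.1. We compare FIRST with a guided run that knows the patches and reads only keys that it later retires. Put $R_0=0$ and $L_{K+1}=n+1$.

**Step 1: Unread keys.**

Regard the prompt, the $V_t$ and the $\zeta_c$ as independent coordinates. An *exploration* reads finitely many of them in turn. Each choice of the next coordinate, and the decision to stop, is a function of the values already read. The event that it reads exactly a given sequence of coordinates depends only on those coordinates. Hence, given its history, the unread coordinates are independent with their original laws. Generating the text is an exploration, in which position $t$ reads $V_t$ and, if it is keyed, $\zeta_{c_t}$.

**Lemma A.1.** *Suppose that an exploration has generated the text exactly up to $v-1$, and that its history determines $B$ and $s\le v$ with the following properties:*

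- *every key read so far has its context in $B$;*
- *$B$ contains the contexts of all patch positions before $s$;*
- *$[s,v)$ contains no patch position.*

*Let $\mathcal G_t$ extend this history by generating the text up to $t$ and reading the keys of $C[s,t]$. For $t\ge s$, the event that $t$ is in the $B$-list from $s$ belongs to $\mathcal G_{t-1}$. On this event,*
$$\mathbb E[e^{\pm Z_t}\mid\mathcal G_{t-1}]\le e^{-\kappa},$$
*with sign $+$ outside the patches and sign $-$ inside them.*

*Proof.* The context $c_t$ is known at time $t-1$. If $t$ is listed, its key is unread. Outside the patches, $\omega_t$ is determined without that key, so the first inequality in (2.1) applies. Inside a patch we have $t\ge v$, so $V_t$ is also unread. Moreover, $c_t$ has not occurred at an earlier patch position. Thus $t$ is keyed with $P_t\in\mathcal P$, and the second inequality applies. ∎

Consequently, for any predictable selection of listed positions, the running product of the factors $e^{\kappa\pm Z_t}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches a level $y$ with probability at most $1/y$.

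**Step 2: The guided run.**

Round $k$ of the guided run begins with the following invariant:

> $R_{k-1}<p\le L_k$; the text has been generated exactly up to $p-1$; and $B$ contains $C(I_1\cup\dots\cup I_{k-1})$ and the context of every key read so far.

This holds for $k=1$. Write $L,R,a$ for $L_k,R_k,a_k$, and compute $D_k$ and $\varrho_k$ from the guided run's set $B$. The round has three phases.

(i) Generate the text up to $L-1$. This reads no key. If $k=K+1$, finish.

(ii) Put $\lambda=\min\{s\ge p:D_k[s,L)<M\}$. Test $s=\lambda,\dots,L$ in order until one passes, generating the text only as far as $t_M(s)$. Call the passing position $\hat L$. Abort if none passes or if $u_0=t_M(\hat L)>R$. Otherwise perform the retirement stage.

(iii) Perform the end and restart stages, generating tokens only as needed. If the restart stage does not stop, abort unless the new $p$ satisfies $R<p\le L_{k+1}$.

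We check that the invariant is preserved. Since $t_M(s)=\min\{t:D_k[s,t]\ge M\}$, it is nondecreasing in $s$, and it is at least $L$ for $s\ge\lambda$. Phase (ii) therefore generates the text exactly up to $u_0\ge L$ and reads only keys of $C[\lambda,u_0]$. Also
$$D_k[\lambda,\hat L)\le D_k[\lambda,L)<M,$$
so $\hat\lambda\le\lambda$. Hence all these keys are retired. If the run continues, phase (iii) generates the text exactly up to $u_{\hat\imath+M}$ and also retires every key that it reads. This restores the invariant.

It follows that Lemma A.1 applies after phase (i), with $v=L$ and any $s\in[p,L]$. It also applies after phase (ii), with $s=v=u_0+1$.

**Step 3: Exceptional events.**

Each event below is defined only when the guided run completes the indicated phase. The first three are bounded conditionally on the history after phase (i).

- $F_1$: $D_k(I_k)\ge M$, but $L$ does not pass. Then a partial sum over listed positions in $I_k$ is at most $-a$. By Ville's inequality, this has probability at most $e^{-a}$.

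For $s\in[p,L)$, put $N=\min(M,D_k[s,L))$. The first $N$ positions listed from $s$ precede $L$, and their scores sum to more than $-a$ if $s$ passes. By Markov's inequality, $s$ passes with probability at most $e^{a-\kappa N}$.

- $F_2$: some $s\in[p,L)$ with $D_k[s,L)\ge M$ passes. This has probability at most $(L-R_{k-1}-1)e^{a-\kappa M}$.
- $F_3$: some $s\in[p,L-\varrho_k)$ with $D_k[s,L)<M$ passes. By (3.1), this has probability at most $2e^{-a}$.

The next two events are bounded conditionally on the history after phase (ii). Let $i^*$ be the number of indices $i\ge1$ with $u_i\le R$.

- $F_4$: $T_{i^*+j}-T_{i^*}\ge a$ for some $j\ge1$ with $u_{i^*+j}<L_{k+1}$. Ville's inequality for the listed positions in $(R,L_{k+1})$ gives the bound $e^{-a}$.
- $F_5$: $T_{i+M}-T_i<a$ for some $i\ge0$ with $u_{i+M}\le R$. For fixed $i$, select the listed positions of ranks $i+1,\dots,i+M$ that are at most $R$. This selection is predictable. Markov's inequality and a union bound over $i<|I_k|$ give the bound $|I_k|e^{a-\kappa M}$.

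Under masking and Assumption 2.2(b), we add one more event.

- $F_6$: $T_{i^*}-T_{i^*-j}<a$ for some $j$ with $r_k\le j\le i^*$.

The last $j$ listed positions of the patch are not a predictable selection, so here we condition on the prompt and the entire text. Put $\sigma(w\mid P,\zeta)=\mathbb P(S(P,\zeta,V)=w\mid\zeta)$. Given the prompt and the keys, a text has probability
$$\prod_{t\text{ free}}P_t(\omega_t)\prod_{t\text{ keyed}}\sigma(\omega_t\mid P_t,\zeta_{c_t}).\tag{A.1}$$
Under masking, each key appears in at most one factor. The keys are therefore conditionally independent given the text. At a keyed position, $\zeta_{c_t}$ has the conditional law of $\zeta$ given $S(P_t,\zeta,V)=\omega_t$.

Given the text, the guided run is an exploration of the keys alone. After phase (ii), the positions $u_1,\dots,u_{i^*}$ are determined and their keys are unread. Their scores are thus conditionally independent, and each satisfies $\mathbb Ee^{-Z}\le e^{-\kappa}$ by Assumption 2.2(b). Hence
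$$\exp\{\kappa j-(T_{i^*}-T_{i^*-j})\},\qquad 0\le j\le i^*,$$
is a supermartingale in $j$. On $F_6$ it exceeds $e^{\kappa r_k-a}\ge e^a$, so $F_6$ has probability at most $e^{-a}$.

In round $K+1$ we use only $F_2$. Since $K+1\le n$, the total probability of all exceptional events is at most
$$5\sum_{k\ge1}e^{-a_k}+ne^{a_n-\kappa M}\le\frac{\pi^2\alpha}{12}+\frac{\alpha}{10}<\alpha.$$

**Step 4: Localization.**

Suppose that no exceptional event occurs. Assume inductively that FIRST and the guided run begin round $k$ with the same $B$ and $p$, and that patch $k$ is resolvable.

Excluding $F_1$ and $F_2$ shows that both runs select the same $\hat L\in[\lambda,L]$. Excluding $F_3$ gives part 1. Moreover, $L\le u_0\le t_M(L)\le R$, so phase (ii) does not abort.

Next,
$$D_k[\hat\lambda,L)\le D_k[\hat\lambda,\hat L)+D_k[\hat L,L)<2M.\tag{A.2}$$
The retirement stage therefore adds fewer than $2M$ contexts from outside $C(I_k)$. If $k<K$, then (4.1) leaves at least $M$ listed positions in $(R,L_{k+1})$. If $k=K$, then all listed positions after $R$ lie in that interval. In either case, excluding $F_4$ gives $\hat\imath\le i^*$. Excluding $F_5$ gives $i^*-\hat\imath<M$.

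The definition of $\hat\imath$ now yields $T_{i^*}-T_{\hat\imath}<a$. Where $F_6$ is excluded, it follows that $i^*-\hat\imath<r_k$. By (A.2), $\hat\lambda\ge L_k^-$. Every novel position in $(\hat R,R]$ is therefore among $u_{\hat\imath+1},\dots,u_{i^*}$. This proves parts 2 and 3.

We also have $i^*<\hat\imath+M\le i^*+M$. The restart stage can therefore stop only if $k=K$. When it does not stop, it gives $R<p\le L_{k+1}$, and the round has retired all of $C(I_k)$ and at most $3M$ other contexts. This proves part 4 and completes the induction. In round $K+1$, any passing position would cause $F_2$, so no further patch is reported.

**Step 5: Running time.**

Precompute the next occurrence of the context at each position, and keep the current list in a balanced search tree. Advancing its starting position replaces at most one entry by its next occurrence. Retiring a context deletes at most one entry. There are $O(n)$ such updates, each costing $O(\log n)$. There are also $O(n)$ start and end tests, each costing $O(M+\log n)=O(M)$. The backward searches for $\hat\lambda$ cover disjoint ranges. The total is $O(nM)$. ∎

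### A.2 Proof of Theorem 3.2

The law of the text does not depend on the patches, so the expectations in the statement are unambiguous.

*Part 1.* Fix the prompt, the keys, the $V_t$ and any randomness of the estimator. Let $\omega^{(x)}$ be the text obtained when $R=x$. It agrees with $\omega^{(\max J)}$ up to position $x$. If $x>L$ is free in the latter text, then $\omega^{(x-1)}=\omega^{(x)}$. That text has exactly $D(J)$ keyed positions, one of which is $L$. As $x$ ranges over $J$, there are thus at most $D(J)$ different observations. Each gives one estimate, which is within $\eta$ of at most $2\eta+1$ values of $x$. Divide by $\ell$ and take expectations.

*Part 3.* Use the same coupling, with $\omega^{(x)}$ the text for $L_2=x$. It agrees with $\omega^{(\max J)}$ before $x$. If $x<\max J$ and $c_x\in C(I_1)$, then including $x$ in the second patch changes neither its token nor the mask. Hence $\omega^{(x)}=\omega^{(x+1)}$. Count the different observations as before.

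*Part 2.* Let $\mathbb P_s$ be the joint law of the text and the keys when $L=s$. By (A.1), its density with respect to the law without a watermark is
$$\prod_{t\text{ keyed}}\Lambda_t,\qquad\Lambda_t=\frac{\sigma(\omega_t\mid P_t,\zeta_{c_t})}{P_t(\omega_t)}.$$
For a given text, the set of keyed positions with $c_t\notin C(J)$ does not depend on $s\in J$. Let $\mathbb Q$ have as its density the product of $\Lambda_t$ over this set. By unbiasedness, each factor integrates to one over its own key, so $\mathbb Q$ is a probability measure. Since $\sigma\le1$,
$$\mathrm{KL}(\mathbb P_s\Vert\mathbb Q)\le\mathbb E_s\sum_t\mathbf 1\{t\text{ keyed},\ c_t\in C(J)\}\log\frac1{P_t(\omega_t)}.$$
Each indicator is determined by $\omega_{<t}$. Indeed, for $t\in J$ the second condition is automatic, and for later $t$ the set $C(J)$ is already known. At most $D(J)$ of the indicators equal one. The divergence is therefore at most $\bar H\,\mathbb ED(J)$.

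If $L$ is uniform and the data are drawn independently from $\mathbb Q$, the success probability is at most $(2\eta+1)/|J|$. The data-processing inequality for the indicator of success gives
$$\bar H\,\mathbb ED(J)\ge\mathbb P(|\hat L-L|\le\eta)\log\frac{|J|}{2\eta+1}-\log2.\qquad∎$$

### A.3 Proof of Theorem 3.3

The whole table may have arbitrarily large entropy. We therefore track only the entries that the verifier has seen, a random set that grows with the text.

**Step 1: An entropy budget.**

Under the law of the stream, put $G_v=(\xi_{e_1},\dots,\xi_{e_v})$ and $\Phi_v=\mathsf H(G_v\mid\omega_{\le v})$. For $v=0,b,2b,\dots$ with $v+b\le\ell$, define
$$\delta_v=\mathbb E|E_{v+b}\setminus E_v|,\qquad \iota_v=\mathsf I(G_v;\omega_{v+1:v+b}\mid\omega_{\le v}).$$
Given $G_v$ and $\omega_{\le v+b}$, the vector $G_{v+b}$ has at most $q^{|E_{v+b}\setminus E_v|}$ possible values. Hence
$$\Phi_{v+b}\le\mathsf H(G_v\mid\omega_{\le v+b})+\delta_v\log q=\Phi_v-\iota_v+\delta_v\log q.$$
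Since $\Phi_0=0$ and $\Phi_v\ge0$, summation gives
$$\sum_v\delta_v\le\ell\tau,\qquad\sum_v\iota_v\le\ell\tau\log q.$$
At least $\ell/(4b)$ of these blocks end in $(\ell/2,\ell]$. One of them therefore satisfies
$$\delta_v+2\iota_v\le4b\tau(1+2\log q).\tag{A.3}$$
Fix this $v$ and put $n=v+b$.

**Step 2: Indistinguishability within the block.**

For $x\in[v,n]$, let $\mathbb P_x$ be the law under which the imitating writer takes over after position $x$. The text has the same law under every $\mathbb P_x$. The event $\{E_n\ne E_v\}$ therefore has probability at most $\delta_v$ under each of them. Off this event, the verifier's data are a function of $O=(\omega_{\le n},G_v)$. So there is an estimator $\tilde R$, based on $O$ alone, that equals $\hat R$ whenever $E_n=E_v$.

Under $\mathbb P_x$, the conditional law of $G_v$ given $\omega_{\le n}$ is its conditional law given $\omega_{\le x}$ in the stream. The laws of $O$ consequently satisfy
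$$\mathrm{KL}(\mathbb P_x^O\Vert\mathbb P_v^O)=\mathsf I(G_v;\omega_{v+1:x}\mid\omega_{\le v})\le\iota_v.$$

For probability measures $\mu,\mu'$ with densities $f,f'$ and any event $F$, we have
$$\sqrt{\mu(F)}\le\sqrt{\mu'(F)}+\|\sqrt f-\sqrt{f'}\|_2,\qquad \|\sqrt f-\sqrt{f'}\|_2^2\le\mathrm{KL}(\mu\Vert\mu').$$
Thus $\mu(F)\le2\mu'(F)+2\,\mathrm{KL}(\mu\Vert\mu')$, and
$$\mathbb P_x(|\hat R-x|\le\eta)\le\delta_v+2\,\mathbb P_v(|\tilde R-x|\le\eta)+2\iota_v.$$
The probabilities $\mathbb P_v(|\tilde R-x|\le\eta)$ sum over $x$ to at most $2\eta+1$. Average over $x\in(v,n]$ and apply (A.3). ∎

### A.4 Proof of Proposition 3.4

Let the table entries be independent uniform strings of $\nu$ bits, and let $(\chi_{i,w})$ be independent public fair bits. Whenever a new $(m+1)$-gram appears, append the bits of its entry to a queue. Put $t_i=ib+1$ for $i\ge0$.

At position $t_i$, $i\ge1$, remove the first bit $\theta_i$ of the queue, using a private fair coin if the queue is empty. Generate the token by the one-layer tournament with $g_w=\theta_i\oplus\chi_{i,w}$. All other positions are free. The bit $\theta_i$ has not influenced the earlier text, so it is fair given that text and the public coins. Averaging (2.2) over $\theta_i$ gives $P_w$. The law of the text is therefore preserved.

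The verifier rebuilds the queue from the document, removing a bit at every $t_i$ with $i\ge1$. It computes $X_i=\theta_i\oplus\chi_{i,\omega_{t_i}}$ until it first finds the queue empty. With $d=\Delta/4$, put
$$T_i=\sum_{j=1}^i2d\,(X_j-1/2-d/2).$$
It returns $\hat R=t_{\hat\imath}$, where $\hat\imath\ge0$ maximizes $T_i$ over the available indices.

For the analysis, extend $(X_i)$ to all $t_i\le n$, using private coins when the queue is empty. Let $i^*=\max\{i:t_i\le R\}$. For $i\le i^*$, the bits $(g_w)$ are independent and fair given the earlier tokens and scores, so the tournament example applies. For $i>i^*$, the bit $\theta_i$ never influences the text, so $X_i$ is fair given the text and the earlier scores. By (2.1) and Markov's inequality,
$$\mathbb P(T_i\ge T_{i^*})\le e^{-\kappa|i-i^*|}.$$

On the event in the proposition, $\nu|E_{ib}|\ge\nu\tau_0ib\ge i$ for every $i\le i^*$. The queue therefore does not run out within the patch, and $T_{\hat\imath}\ge T_{i^*}$. Finally, $|\hat R-R|\ge rb$ implies $|\hat\imath-i^*|\ge r$. A union bound completes the proof. ∎

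### A.5 Proof of Corollary 5.1

Extend the source to both sides, and put $\varphi=(1-\Delta)^m$. For $s<t$, the event $c_s=c_t$ requires $m$ successive tokens each to equal a previously determined token. Its probability is thus at most $\varphi$. For an interval $J$ of length $j$, the difference $j-D(J)$ is at most the number of pairs with equal contexts. Markov's inequality gives
$$\mathbb P(D(J)<j/2)\le j\varphi.\tag{A.4}$$

*The start.* Suppose that $\varphi\log n\to0$, so that $M\varphi\to0$. Apply (A.4) to $[L-j,L)$ for $j=1,2,4,\dots$, up to the first power of two that is at least $4M$. Apply it also to the first $2M$ positions of the patch. With probability $1-O(M\varphi)$, we obtain
$$D(I)\ge M,\qquad L-L^-\le8M,\qquad D[L-j,L)\ge\min(j/4,M)\ \text{ for all }j.$$
On this event, the sum in (3.1) is at most $\sum_{j>x}e^{-\kappa j/4}+e^{-2a_1}$. So $\varrho$ is bounded in terms of $\kappa$ and $\alpha$, and Theorem 3.1(1) proves the positive statement.

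For the negative statement, apply Theorem 3.2(2) with $R=\ell$, $J=[1,\lfloor\ell/2\rfloor]$, $\bar H=\log|\mathcal W|$ and $D(J)\le|\mathcal W|^m$.

*The end, positive statement.* We have $H\ge-\log(1-\Delta)>0$. If $mH\ge(1+\epsilon)\log\ell$, then $m\to\infty$ and $\varphi\log n\to0$. The event above therefore has probability tending to one.

Ornstein and Weiss (1993) proved that, for a stationary ergodic process $(x_i)$ on a finite alphabet with entropy rate $H$,
$$\frac1m\log\min\{j\ge m:x_{j+1:j+m}=x_{1:m}\}\to H\quad\text{almost surely}.$$
Apply this to the time-reversed source, which is ergodic with the same entropy rate. Returns at distances below $m$ have probability at most $m\varphi\to0$. Hence a given context occurs among the preceding $2\ell$ contexts with probability tending to zero. Since $R-L^-\le\ell+8M\le2\ell$ eventually, the last $r_1$ positions of the patch are all novel with probability tending to one. Theorem 3.1(3) then gives $R-\hat R<r_1$.

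*The end, negative statement.* Suppose that $mH\le(1-\epsilon)\log\ell$. If $m\to\infty$, the Shannon–McMillan theorem provides a set of at most $e^{(m+1)H(1+\epsilon/2)}=o(\ell)$ words of length $m+1$ with total probability $1-o(1)$. The expected number of distinct $(m+1)$-grams among $\ell$ positions is then $o(\ell)$. This is immediate for bounded $m$, and follows in general by passing to subsequences. It also bounds the expected number of distinct contexts.

Theorem 3.2(1), conditioned on a patch length of at least $\ell/4$, now proves the claim for masked Gumbel. Theorem 3.3 proves it for the other schemes, since $\tau\to0$ and its patches have lengths between $\ell/4$ and $\ell$. ∎

### A.6 Proof of Corollary 5.2

*Part 1.* Karlin (1967) proved that the number of distinct values in an i.i.d. sample from a discrete law, divided by its expectation, tends to one almost surely. Apply this to the contexts read backwards from $L$, extending the sequence to the left. By (5.1), $\sum_je^{-\kappa D[L-j,L)}$ is almost surely finite, and the law of its terms does not depend on $L$. So $\varrho\le A$ with probability at least $1-\alpha/3$ when $A$ is large. The same theorem gives $D(I)\ge M$ with probability tending to one.

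By (5.1), choose $A_1$ such that $D(I)\le A_1\ell^\beta$ with probability at least $1-\alpha/3$. On this event, $D[L^-,R]\le2A_1\ell^\beta$ for large $n$. Whenever $D[L^-,t)\le2A_1\ell^\beta$, the conditional probability that $t\in I$ is novel, given the earlier contexts, is at least
$$\sum_{w>2A_1\ell^\beta}\pi_w\ge A_2\ell^{\beta-1}$$
for some $A_2>0$. On that event, the number of novel positions among the last $\lfloor A\ell^{1-\beta}\rfloor$ can thus be coupled to dominate a binomial variable whose mean tends to $AA_2$. For large $A$, this variable is at least $r_1$ with probability at least $1-\alpha/3$. Apply Theorem 3.1.

*Part 2.* The first claim follows from Theorem 3.2(1) and (5.1). For the second, every $t>R_1$ satisfies
$$\mathbb P(c_t\notin C(I_1))=\sum_w\pi_w(1-\pi_w)^\ell\le\frac{\mathbb ED(I_1)}{\ell}=O(\ell^{\beta-1}).$$
Now apply Theorem 3.2(3).

*Part 3.* Use the same $V_t$ to generate a text $\omega'$ with no patch. Since the NTP is constant, $\omega$ and $\omega'$ can differ only at the $D(I)=o_{\mathbb P}(n)$ keyed positions. Their scores differ at no more than twice as many positions. Given the keys, the scores of $\omega'$ form a bounded, stationary, one-dependent sequence with mean
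$$\bar X=\sum_{v,w}\pi_v\pi_wU_{v,w},$$
where $U_{v,w}$ is coordinate $w$ of the key of context $v$. By the law of large numbers, the objective equals
$$|J|\,(\bar X-\mu_0-\rho\tilde d)+o_{\mathbb P}(n),$$
uniformly over intervals $J$. The variable $\bar X$ has a continuous law, so the coefficient of $|J|$ is almost surely nonzero. Hence $|\hat I|/n$ converges in probability to the indicator that this coefficient is positive. The ratio $|\hat I\cap I|/|\hat I\cup I|$ then tends to $1/3$ when the coefficient is positive, and to $0$ when it is negative. ∎
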